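# Short Proofs of the Contraction Rates of a Bayesian Test for the Mean of Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the setting of Gaussian functional data, Berrendero, Coín and Cuevas recently introduced a spike-and-slab test for a zero mean, built on the reproducing kernel Hilbert space (RKHS) of the covariance. They showed that the posterior probability of the false hypothesis vanishes polynomially under the null and exponentially under the alternative, whether the covariance is known or estimated. We give short proofs of these results at full strength, without computing the marginal likelihood. Under the null, a change of measure reduces the rate to the volume of a parallelepiped, and a one-dimensional integral handles an estimated covariance. Under the alternative, the law of large numbers at a fixed parameter value covers all cases at once. The arguments also give slightly more. With known covariance, the null rate $n^{-1/2}$ holds for every prior on the number and location of the kernel sections, and the limiting exponent under the alternative is not attained.

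**Keywords:** Bayes factor, change of measure, functional data, posterior contraction, reproducing kernel Hilbert space

## 1 Introduction

Functional data analysis deals with samples whose individual observations are curves, modeled as trajectories of a stochastic process. General accounts are given by Ramsay and Silverman (2005) and Horváth and Kokoszka (2012). One of its most basic questions is whether the mean curve $\mu$ vanishes. The Bayesian answer is a Bayes factor (Kass and Raftery, 1995), whose large-sample behavior tells us how quickly the data identify the correct hypothesis (see Chib and Kuffner, 2016, for a review).

Berrendero, Coín and Cuevas (2026), henceforth BCC, construct such a test by modeling $\mu$ as a combination of a random number $p\ge p_{\min}$ of sections of the covariance function $K$. Their main result is a pair of contraction rates. If $\mu=0$, the posterior probability of the alternative is $O_{\mathbb P}(n^{-p_{\min}/2})$. If $\mu=\mu_*\ne0$, that of the null is $O_{\mathbb P}(e^{-n\gamma})$ for all $\gamma<\frac12\|\mu_*\|_K^2$. Their proof of the first rate evaluates a Gaussian integral and then bounds a determinant and an inverse quadratic form, uniformly in the time instants. For the second, they bound the likelihood uniformly on a shrunken compact neighborhood of an approximant of $\mu_*$. They then adapt these arguments to truncated priors and estimated covariances, and deduce optimality from the Chernoff–Stein lemma. We know of no other proof of these results.

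Our proofs draw on classical ideas. Bounding the expectation of a marginal likelihood on the acceptance region of a test goes back to Schwartz (1965). Bayes factors have been controlled through upper bounds on prior mass by Ghosal et al. (2008), McVinish et al. (2009) and, closest to our purpose, Marin et al. (2014, Lemma 1), who obtain polynomial rates from tail bounds and prior mass conditions. The exponential lower bound on a marginal likelihood by a pointwise law of large numbers is also due to Schwartz (1965), and exponential rates for Bayes factors are studied by Walker et al. (2004) and Chatterjee et al. (2017). We do not invoke the theorems of these papers, and we prove the inequalities that we need.

The main observation of this note concerns the null. The sample mean is then of size $n^{-1/2}$, and this event has prior predictive probability $O(n^{-p_{\min}/2})$ under the alternative. To see this, one freezes the noise and integrates over just $p_{\min}$ coefficients. The remaining coefficients play no role, which lets a single prior of full support attain both rates. Under the alternative, we run Schwartz's argument in probability rather than almost surely, so that estimating the covariance requires no extra work. In this way we recover Theorems 2, 4, 6, 9 and 10 and Proposition 11 of BCC.

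### 1.1 Preliminaries and Notation

Let $X\sim\mathrm{GP}(\mu,K)$ be a Gaussian process on $[0,1]$, and let $\mathcal T_p=\{\tau=(t_1,\dots,t_p)\in[0,1]^p:t_1<\dots<t_p\}$. For $\tau\in\mathcal T_p$ we put $K_\tau=[K(t_j,t_k)]_{j,k=1}^p$, and $h(\tau)=(h(t_1),\dots,h(t_p))'$ for any function $h$. As in BCC, every $K_\tau$ is assumed to be positive definite. We keep their labels for the assumptions, the first of which is in force throughout.

**(A1)** With probability one, $X$ has continuous trajectories.

Almost sure convergence of jointly Gaussian variables implies convergence in $L^2$, so $K$ is continuous. Its RKHS $\mathcal H(K)$ therefore consists of continuous functions. The span of the sections $K(t,\cdot)$ is dense in $\mathcal H(K)$, and $\langle h,K(t,\cdot)\rangle_K=h(t)$ (Berlinet and Thomas-Agnan, 2004).

We write $\mathbb P_\mu$ for the law of an i.i.d. sample $X_{1:n}$ from $\mathrm{GP}(\mu,K)$, and $\bar X_n$ for the sample mean. The likelihood is supplied by the Cameron–Martin formula (Bogachev, 1998, Section 2.4): for $h\in\mathcal H(K)$,

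$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\exp\Big\{\sum_{i=1}^n\langle X_i,h\rangle_K-\frac n2\|h\|_K^2\Big\}.\tag{1}
$$

Here $\langle X,h\rangle_K$ is a random variable with law $\mathcal N(0,\|h\|_K^2)$ under $\mathbb P_0$ and $\mathcal N(\|h\|_K^2,\|h\|_K^2)$ under $\mathbb P_h$. It equals $\sum_j\beta_jX(t_j)$ when $h=\sum_j\beta_jK(t_j,\cdot)$.

Lastly, $Y_n=O_{\mathbb P}(a_n)$ means that $\limsup_n\mathbb P(Y_n>Ca_n)\to0$ as $C\to\infty$, and $A\succeq B$ means that $A-B$ is positive semidefinite.

### 1.2 Organization of the Paper

Section 2 recalls the test. The contraction rates are stated in Section 3, and Section 4 compares our arguments with the original ones. The complete proofs are in Appendix A.

## 2 The Reproducing Kernel Test

We test $H_0:\mu=0$ against $H_1:\mu\neq0$. The mean is modeled as

$$
\mu_\theta=\sum_{j=1}^p\beta_jK(t_j,\cdot),\qquad \theta=(p,\tau,b),\quad \tau\in\mathcal T_p,\quad b=(\beta_1,\dots,\beta_p)'\in\mathbb R^p.
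$$

The parameter space $\Theta$ is the disjoint union of the spaces $\mathcal T_p\times\mathbb R^p$, $p\ge1$.

### 2.1 Likelihood and Prior Distributions

By (1), the likelihood with respect to $\mathbb P_0$ is $e^{nf_n(\theta)}$, where

$$
f_n(\theta)=\bar X_n(\tau)'b-\tfrac12\,b'K_\tau b.\tag{2}
$$

The prior sets $b=0$ with probability $\pi_0\in(0,1)$. Otherwise $\theta$ follows the slab distribution $\nu$, under which $p\sim\Pi(p)$, $\tau\mid p\sim\Pi_\tau(\cdot\mid p)$ and $b\mid p,\tau\sim\mathcal N_p(0,\eta^2I_p)$ for a fixed $\eta>0$. Thus the coefficients are conditionally independent, with densities bounded by $1/(2\eta)$. We let $p_{\min}$ be the least $p$ with $\Pi(p)>0$.

The Bayes factor and the posterior probability of the null are

$$
B_n=\int_\Theta e^{nf_n(\theta)}\,d\nu(\theta),\qquad \Pi_n(H_0\mid X_{1:n})=\frac{\pi_0}{\pi_0+(1-\pi_0)B_n}.\tag{3}
$$

It is enough to bound $B_n$, because

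$$
\Pi_n(H_1\mid X_{1:n})\le\frac{B_n}{\pi_0},\qquad \frac{\pi_0}{1+B_n}\le\Pi_n(H_0\mid X_{1:n})\le\frac1{(1-\pi_0)B_n}.\tag{4}
$$

### 2.2 Estimation of the Covariance Function

When $K$ is unknown, $K_\tau$ is replaced in (2) by a symmetric estimator $\hat K_{n,\tau}$, jointly measurable in $\tau$ and the data. Formulas (2) and (3) then define $\hat f_n$, $\hat B_n\in(0,\infty]$ and $\hat\Pi_n$, and (4) still holds. The estimator need not be positive definite, and $\hat\Pi_n(H_0\mid X_{1:n})$ is understood to be zero if $\hat B_n=\infty$. The integral over $b$ agrees with the closed form used by BCC whenever it converges.

## 3 Asymptotic Theory

We treat a known covariance first, then an estimated one, and finally the sharpness of the exponent. All proofs are postponed to Appendix A.

### 3.1 Contraction Rates for Known Covariance

Suppose first that $H_0$ is true. In this case BCC restrict the prior in two ways.

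**(A2)** Whenever $\Pi(p)>0$, there is a compact set $\mathcal C_p\subset\mathcal T_p$ with $\Pi_\tau(\mathcal C_p\mid p)=1$.

**(A3)** There is an integer $P_{\max}$ such that $p\le P_{\max}$ with prior probability one.

We will only need one integral to be finite. For $1\le q\le p_{\min}$, let $\tau[q]=(t_1,\dots,t_q)$ and

$$
D_q=\int_\Theta\frac{d\nu(\theta)}{\det K_{\tau[q]}}.
$$

**Theorem 1.** *Assume (A1), and let $1\le q\le p_{\min}$ satisfy $D_q<\infty$. Then $\Pi_n(H_1\mid X_{1:n})=O_{\mathbb P_0}(n^{-q/2})$. In particular, this holds:*

*(i) with $q=p_{\min}$, under (A2) and (A3);*

*(ii) with $q=1$, for every prior on $(p,\tau)$.*

Part (i) is Theorem 2 of BCC.

**Remark 2.** Under the null, $B_n$ is a nonnegative martingale, so it converges almost surely. By part (ii) its limit is zero. This also gives the almost sure consistency in Theorem 1 of BCC.

Suppose now that the true mean is $\mu_*\in\mathcal H(K)\setminus\{0\}$. As BCC observe, the reproducing property gives the limit of $f_n(\theta)$ two expressions:

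$$
f(\theta)=\mu_*(\tau)'b-\tfrac12\,b'K_\tau b=\tfrac12\|\mu_*\|_K^2-\tfrac12\|\mu_*-\mu_\theta\|_K^2.\tag{5}
$$

They consider two support conditions, the second in combination with (A2) and (A3).

**(A4)** Every nonempty open subset of $\Theta$ has positive $\nu$-measure.

**(A4′)** The support of $\nu$ contains $\mathcal C_p\times\mathbb R^p$ for each $p\le P_{\max}$, and some $\theta_0$ in one of these sets satisfies $\|\mu_*-\mu_{\theta_0}\|_K<\|\mu_*\|_K$.

One statement covers both.

**Theorem 3.** *Assume (A1), and let $\gamma>0$ satisfy $\nu(f>\gamma)>0$. Then $\Pi_n(H_0\mid X_{1:n})=O_{\mathbb P_{\mu_*}}(e^{-n\gamma})$. In particular, this holds:*

*(i) for all $0<\gamma<\frac12\|\mu_*\|_K^2$, under (A4);*

*(ii) for all $0<\gamma<\frac12\big(\|\mu_*\|_K^2-\|\mu_*-\mu_{\theta_0}\|_K^2\big)$, under (A4′).*

Parts (i) and (ii) are Theorems 4 and 6 of BCC.

**Remark 4.** BCC point out that (A4) is incompatible with their hypotheses for the null rate, and they introduce (A4′) for this reason, at the cost of a smaller exponent. For known covariance this loss is unnecessary. Under (A4) we have $p_{\min}=1$, so Theorems 1(ii) and 3(i) give both rates for the same prior.

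### 3.2 Contraction Rates for Plug-in Covariance

The condition that BCC place on the estimator is the following.

**(A5)** If $\Pi(p)>0$ and $\mathcal C\subset\mathcal T_p$ is compact, then $\sup_{\tau\in\mathcal C}\|\hat K_{n,\tau}-K_\tau\|\to0$ in probability under the true distribution.

The next two results contain their Theorems 9 and 10.

**Theorem 5.** *Assume (A1)–(A3) and (A5). Then $\hat\Pi_n(H_1\mid X_{1:n})=O_{\mathbb P_0}(n^{-p_{\min}/2})$.*

**Theorem 6.** *Assume (A1) and (A5). Then Theorem 3, including (i) and (ii), holds with $\hat\Pi_n$ in place of $\Pi_n$.*

**Remark 7.** The proofs use less than (A5). Theorem 5 needs only a fixed $\lambda>0$ such that, with probability tending to one, $\hat K_{n,\tau}\succeq\lambda I_p$ throughout the sets $\mathcal C_p$. Theorem 6 needs only consistency at each fixed $\tau$.

This simplifies the treatment of shrinkage. Suppose that $\hat C_{n,\tau}$ has both properties, and let

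$$
\hat K_{n,\tau}=(1-\hat\rho_{n,\tau})\,\hat C_{n,\tau}+\hat\rho_{n,\tau}\,\frac{\operatorname{Tr}\hat C_{n,\tau}}{p}\,I_p,\qquad \hat\rho_{n,\tau}\in[0,1].
$$

The lower bound $\lambda I_p$ is inherited for any weights. If $K_\tau$ is a multiple of $I_p$, so is consistency at $\tau$, since both matrices in the combination tend to $K_\tau$. At any other $\tau$ it suffices that $\hat\rho_{n,\tau}\to0$ in probability. Thus no uniform analysis of the weights, such as the one in Proposition 8(ii) of BCC, is required for the rates.

### 3.3 On Optimality of the Exponent

Proposition 11 of BCC rules out exponents larger than $\frac12\|\mu_*\|_K^2$. The inequality behind Theorem 1 gives this directly, and it excludes the endpoint as well.

**Proposition 8.** *Assume (A1). For any prior on $(p,\tau)$, the relation $\Pi_n(H_0\mid X_{1:n})=O_{\mathbb P_{\mu_*}}(e^{-n\zeta})$ fails for every $\zeta\ge\frac12\|\mu_*\|_K^2$.*

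Hence the range of exponents in Theorem 3(i) is exact.

## 4 Discussion

We have recovered all the contraction rates of BCC without using any of their auxiliary results. From their proofs we keep three elementary observations: the identity (5), the fact that the null law of $\sqrt n\,\bar X_n$ does not depend on $n$, and, for Theorem 5 only, the event on which $\hat K_{n,\tau}$ is bounded below. The table lists what has been replaced.

| Result | Original proof | Present proof |
|---|---|---|
| Null, known $K$ | Closed-form marginal likelihood, Weyl's inequality, uniform determinant and Rayleigh quotient bounds | Markov's inequality and a volume |
| Null, plug-in | The same bounds for perturbed matrices | A one-dimensional integral |
| Alternative (three theorems) | Shrinking compact neighborhoods, uniform control of the noise and of the plug-in error | One argument with pointwise limits |
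| Optimality | An auxiliary test and the Chernoff–Stein lemma | The same Markov inequality |

Taking $\hat K_{n,\tau}=K_\tau$ in Theorem 5 gives a second proof of Theorem 1(i). A reader who wants only the five original rate theorems therefore needs just Appendices A.1.2 and A.2.

The Gaussian form of the slab was never used. The proofs apply to i.i.d. coefficients with any bounded, everywhere positive density, such as the Cauchy or Laplace. On the other hand, Theorem 1(ii) relies on $B_n$ being a true likelihood ratio, and we do not claim it for an estimated covariance.

## Appendix A. Proofs

Let $Q_n=\int\mathbb P_{\mu_\theta}\,d\nu(\theta)$ be the prior predictive law of the sample under the slab. By Tonelli's theorem, $B_n=dQ_n/d\mathbb P_0$. Markov's inequality then gives, for every event $A$ and every $c>0$,

$$
\mathbb P_0\big(A\cap\{B_n>c\}\big)\le Q_n(A)/c.\tag{6}
$$

Let $W\sim\mathrm{GP}(0,K)$, so that $\bar X_n$ has the law of $\mu+W/\sqrt n$ under $\mathbb P_\mu$. For $M>0$, define

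$$
E_n=\{\sqrt n\,\|\bar X_n\|_\infty\le M\}.
$$

The probability $\mathbb P_0(E_n^c)=\mathbb P(\|W\|_\infty>M)=:\varepsilon_M$ does not depend on $n$, and by (A1) it tends to zero as $M\to\infty$.

### A.1 Contraction Rates for Known Covariance

#### A.1.1 Proof of Theorem 1

Under $Q_n$ we may write $\bar X_n=\mu_\theta+W/\sqrt n$, with $\theta\sim\nu$ independent of $W$. Condition on $W$, $p$, $\tau$ and $\beta_{q+1},\dots,\beta_p$. Then

$$
\bar X_n(\tau[q])=K_{\tau[q]}\,(\beta_1,\dots,\beta_q)'+\text{a fixed vector}.
$$

On $E_n$ the left-hand side lies in a fixed cube of side $2M/\sqrt n$. This confines $(\beta_1,\dots,\beta_q)$, whose conditional density is at most $(2\eta)^{-q}$, to a parallelepiped of volume $(2M/\sqrt n)^q/\det K_{\tau[q]}$. Averaging over the conditioning variables, we get

$$
Q_n(E_n)\le D_q\,(M/\eta)^q\,n^{-q/2}.
$$

Hence, by (6), for all $n\ge1$ and $C>0$,

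$$
\mathbb P_0\big(B_n>Cn^{-q/2}\big)\le\varepsilon_M+\frac{D_q(M/\eta)^q}{C}.
$$

Choosing first $M$ and then $C$ large shows that $B_n=O_{\mathbb P_0}(n^{-q/2})$, and (4) gives the rate.

It remains to check that $D_q<\infty$ in the two special cases. In (i), $\det K_{\tau[q]}$ is continuous and positive on each of the finitely many compact sets $\mathcal C_p$. In (ii), it equals $K(t_1,t_1)\ge\min_{t\in[0,1]}K(t,t)>0$. ∎

#### A.1.2 Proof of Theorem 3

By the law of large numbers,

$$
f_n(\theta)\to f(\theta)\quad\text{in $\mathbb P_{\mu_*}$-probability, for $\nu$-almost every }\theta.\tag{7}
$$

Let $U=\{f>\gamma\}$ and $V_n=\nu\{\theta\in U:f_n(\theta)\le\gamma\}$. By Tonelli's theorem, (7) and dominated convergence,

$$
\mathbb E_{\mu_*}[V_n]=\int_U\mathbb P_{\mu_*}\big(f_n(\theta)\le\gamma\big)\,d\nu(\theta)\longrightarrow0.
$$

So $V_n\to0$ in probability. Since $\nu(U)>0$, with probability tending to one we have

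$$
B_n\ge e^{n\gamma}\big(\nu(U)-V_n\big)\ge\tfrac12\,\nu(U)\,e^{n\gamma},
$$

and (4) gives the rate.

For the special cases, note that $f$ is continuous by the first expression in (5). Thus $U$ is open, and $\nu(U)>0$ as soon as $U$ meets the support of $\nu$. In (i) the support is $\Theta$, and $U$ is nonempty by the second expression in (5), since the functions $\mu_\theta$ are dense in $\mathcal H(K)$. In (ii), $U$ contains the support point $\theta_0$. ∎

### A.2 Contraction Rates for Plug-in Covariance

#### A.2.1 Proof of Theorem 5

The function $b'K_\tau b$ is continuous and positive on the finitely many compact sets $\mathcal C_p\times\{\|b\|=1\}$, so it is bounded below there by some $2\lambda>0$. Let $F_n$ be the event that $\hat K_{n,\tau}\succeq\lambda I_p$ for all $p$ with $\Pi(p)>0$ and all $\tau\in\mathcal C_p$. By (A5), $\mathbb P_0(F_n)\to1$.

On $E_n\cap F_n$, for $\nu$-almost every $\theta$, the plug-in likelihood is bounded by a product that does not involve $\tau$:

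$$
e^{n\hat f_n(\theta)}\le\prod_{j=1}^p g(\sqrt n\,\beta_j),\qquad g(u)=e^{M|u|-\lambda u^2/2}.
$$

Given $p$, the factors are independent under $\nu$. Each has mean at most $a/\sqrt n$, where $a=(2\eta)^{-1}\int_{\mathbb R}g(u)\,du<\infty$. Therefore, on $E_n\cap F_n$ and for $n\ge a^2$,

$$
\hat B_n\le\sum_{p\ge p_{\min}}\Pi(p)\Big(\frac a{\sqrt n}\Big)^p\le\Big(\frac a{\sqrt n}\Big)^{p_{\min}}.
$$

The complementary event has probability at most $\varepsilon_M+o(1)$. Since $M$ is arbitrary, (4) gives the rate. ∎

#### A.2.2 Proof of Theorem 6

Applied to the compact set $\{\tau\}$, (A5) shows that $\hat f_n(\theta)-f_n(\theta)=\frac12b'(K_\tau-\hat K_{n,\tau})b\to0$ in probability whenever $\Pi(p)>0$. So $\hat f_n$ satisfies (7). Apart from joint measurability, this is the only property of $f_n$ used in the proof of Theorem 3. ∎

### A.3 On Optimality of the Exponent

#### A.3.1 Proof of Proposition 8

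We use the change of measure familiar from the converse half of Stein's lemma (Cover and Thomas, 2006, Section 11.8). Put $\sigma=\|\mu_*\|_K>0$ and $L_n=d\mathbb P_{\mu_*}/d\mathbb P_0$. It suffices to treat $\zeta=\sigma^2/2$. Let

$$
c_n=e^{n\zeta-\sigma\sqrt n/2},\qquad d_n=e^{n\zeta-\sigma\sqrt n}.
$$

By (1), $\log L_n\sim\mathcal N(n\zeta,n\sigma^2)$ under $\mathbb P_{\mu_*}$. Hence $\mathbb P_{\mu_*}(L_n\le d_n)=\Phi(-1)$, where $\Phi$ is the standard normal distribution function. On the other hand, (6) with $A$ the whole space gives

$$
\mathbb P_{\mu_*}(L_n\le d_n,\ B_n>c_n)\le d_n\,\mathbb P_0(B_n>c_n)\le d_n/c_n\longrightarrow0.
$$

So $B_n\le c_n$ with $\mathbb P_{\mu_*}$-probability at least $\Phi(-1)-o(1)$. On this event, (4) yields

$$
e^{n\zeta}\,\Pi_n(H_0\mid X_{1:n})\ge\frac{\pi_0\,e^{n\zeta}}{1+c_n}\longrightarrow\infty.
$$

Thus $e^{n\zeta}\,\Pi_n(H_0\mid X_{1:n})$ is not bounded in probability. ∎
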